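# ONE GAUGE FOR EVERY EXPLICIT RUNGE–KUTTA SOLVER: THE OPTIMAL ORDER IS THREE FOR SMOOTHED NON-GAUSSIAN DATA IN DIMENSION AT LEAST FIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Velocity fields with identical marginals can have different discretization errors. Existing constructions that turn this gauge freedom into a higher convergence order need a Gaussian or rotationally symmetric path, and they are tuned to one solver. We remove both restrictions. Consider a linear flow-matching or EDM path in $\mathbb R^d$, $d\ge5$, whose data law is any compactly supported distribution smoothed by isotropic Gaussian noise. We construct one marginal-preserving field, of any prescribed finite smoothness, with which every explicit Runge–Kutta method has order at least three in Wasserstein distance and total variation, on every grid and at every grid time. The same field gives Euler order at least $d-2$. Three is optimal. If the data are not Gaussian, no $C^6$ gauge with linear growth and polynomially bounded derivatives gives Euler order two and Heun order four at all grid times. The construction uses convex integration and is an existence result, not a sampling algorithm.

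## 1 INTRODUCTION

A deterministic generative sampler integrates a velocity field $w_t$ that solves

$$\partial_tp_t+\nabla\cdot(p_tw_t)=0 \tag{1}$$

for a prescribed density path $p_t$. This equation has many solutions, called *gauges*, and a numerical solver distinguishes between them. Anonymous (2026) showed that, on rotation-invariant scaling paths, a rotation matched to the solver gains one order of convergence in law, or two for symmetric solvers. That work leaves general nonlinear flows open.

A planar example shows the most one could hope for. Let $Z,Z'$ be independent standard Gaussians in $\mathbb R^2$, and let $J$ be a quarter turn. The processes

$$(1-t)Z+tZ'\qquad\text{and}\qquad\big[(1-t)I+tJ\big]Z$$

have the same marginals. The second is the flow of a velocity field whose particles move at constant velocity. Every Runge–Kutta (RK) method is exact for this field, so the gauge has removed the discretization error without reference to a solver or a grid.

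How much of the error can be removed in this way when the data have no symmetry? For smoothed, compactly supported, non-Gaussian data in dimension $d\ge5$, the terms of order $h$ and $h^2$ can be removed for all explicit RK methods at once, and the term of order $h^3$ cannot. We make three contributions:

- For these paths, we construct one regular gauge that gives every explicit RK method order at least three, and Euler order at least $d-2$.
- We prove the underlying realization theorem. A uniformly nondegenerate random velocity on $\mathbb R^d$, subject to growth bounds, can be replaced by a deterministic $C^r$ field that has the same effect on the density through order $d-2$.
- We identify the obstruction to order four. It is the mean squared acceleration multiplied by one explicit constant of the RK tableau.

## 2 FORMULATION AND BACKGROUND

### 2.1 Paths, gauges, and distributional order

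Let $U$ be a bounded random vector in $\mathbb R^d$ and let $Z,Z'$ be standard Gaussians, all independent. Let $\alpha_t,\beta_t$ be linearly independent affine functions of $t$. We study the densities $p_t$ of

$$X_t=\alpha_t(U+Z')+\beta_tZ,\qquad 0\le t\le1. \tag{2}$$

For a smoothing level $\varsigma>0$, the choice $(\alpha_t,\beta_t)=(\varsigma t,1-t)$ is flow matching (Lipman et al., 2023), and $(\varsigma,\sigma_{\max}(1-t))$ is the EDM path (Karras et al., 2022). The data are Gaussian exactly when $U$ is constant. The velocity $V=\dot X_t$ does not depend on time, and the usual field is $v_t(x)=\mathbb E[V\mid X_t=x]$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. A *regular gauge of class* $r\ge6$ is a solution $w\in C^r([0,1]\times\mathbb R^d)$ of (1) such that $|w|\le C\langle x\rangle$ and all derivatives up to order $r$ grow at most polynomially. Its ODE has a unique global flow, which transports $p_0$ to $p_t$ (Ambrosio et al., 2008, Section 8.1).

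All RK methods below are explicit, with $\sum_ib_i=1$ and $c_i=\sum_ja_{ij}$. On a grid $0=t_0<\dots<t_N=1$ with steps $h_i$, let $\widehat\mu_n$ be the numerical law at $t_n$, started from $p_0$. For the uniform grid of step $h$, set

$$\operatorname{err}(h)=\max_nW_2(\widehat\mu_n,p_{t_n}).$$

The method has *order* $k$ with $w$ if $\operatorname{err}(h)=O(h^k)$. Order therefore always refers to all grid times.

We regard one step as a map $\Psi_h$ of $(t,x)$, obtained by applying the method to the autonomous field $f=(1,w)$. Its Taylor expansion

$$\varphi\circ\Psi_h=\varphi+hP_1\varphi+h^2P_2\varphi+\cdots$$

defines differential operators $P_k$. For Euler, $k!\,P_k$ is the operator $E_k\varphi=\varphi^{(k)}(f,\dots,f)$. An operator $P$ is *null* if

$$\iint p\,P\varphi\,dx\,dt=0\qquad\text{for all }\varphi\in C_c^\infty((0,1)\times\mathbb R^d).$$

Equation (1) says that $E_1$ is null. Appendix A.1 relates order $k$ to nullity of $P_1,\dots,P_k$.

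### 2.2 Related work

Gauge freedom in diffusion models was studied by Horvat & Pfister (2024). Besides Anonymous (2026), the closest works are Obzherin & Khrulkov (2026a;b) and Hines (2026). They construct order-raising rotations for Gaussian paths and analyze which laws affine gauges can reach in one step. Obzherin & Khrulkov (2026b) also show that higher order follows if successive modified-equation terms have zero weighted divergence, and they note that this is not an existence theorem. We solve such conditions for general data and determine when they become incompatible.

Tsimpos & Marzouk (2025) and Tsimpos et al. (2026) study obstructions to straight flows. Chartier & Murua (2007) study the converse of our problem, in which a method is sought that preserves volume for all divergence-free fields.

Our construction follows the corrugation strategy of Nash (1954), Kuiper (1955), and Gromov (1986). Repeated correction at a fixed frequency is due to Källén (1978); see also Inauen & Lewicka (2025). The parity cutoffs in Appendix B.3 are adapted from De Lellis & Székelyhidi (2013).

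## 3 ONE GAUGE FOR ALL SOLVERS

**Theorem 1.** *Let $d\ge5$ and $r\ge6$. Every path (2) has a regular gauge $w$ of class $r$ such that $w-v$ is bounded, $|\partial^\alpha_{t,x}w|\le C\langle x\rangle^{|\alpha|}$ for $1\le|\alpha|\le r$, and the following holds. For every explicit RK method there is a constant $C$ such that, on every grid,*

$$\max_n\big[W_2(\widehat\mu_n,p_{t_n})+\mathrm{TV}(\widehat\mu_n,p_{t_n})\big]\le C\sum_ih_i^{k+1} \tag{3}$$

*with $k=3$. For Euler, (3) holds with $k=d-2$.*

The proof first solves Euler's order conditions and then transfers them to other solvers. It is completed in Appendix A.3.

### 3.1 Making a random velocity deterministic

An Euler step with the random velocity $V$ is exact, because $X_t+hV=X_{t+h}$. We look for a deterministic field that imitates $V$. It cannot have the same conditional moments, but only the $k$-fold divergence of the $k$-th moment affects the density.

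Let $\mathcal P$ be the algebra of real polynomials in $\xi\in\mathbb R^d$, modulo terms of degree greater than $K$. Exponentials are truncated accordingly. The set $\mathcal C=\operatorname{conv}\{e^{\xi\cdot y}:y\in\mathbb R^d\}$ encodes the possible moments up to order $K$. Its interior is taken among polynomials with constant term one. For $\mathcal P$-valued functions $F=\sum_\alpha F_\alpha(t,x)\xi^\alpha$, write $F\sim F'$ if

$$\sum_{|\alpha|=k}\partial_x^\alpha\big(p_t(F_\alpha-F'_\alpha)\big)=0\qquad(0\le k\le K,\ 0\le t\le1)$$

in distributions. A smooth function on $[-1,2]\times\mathbb R^d$ is *tame* if its derivatives of each order $j\ge0$ are $O(\langle x\rangle^j)$.

**Theorem 2 (Realization).** *Let $d\ge4$, $K=d-2$, and $r\ge1$. Let $p>0$ be smooth with $\langle x\rangle^{-1}\nabla_x\log p$ tame, and let $\kappa_t$ be a smooth scalar function. If $M$ is tame and takes values in a compact subset of the interior of $\mathcal C$, there is a field $u\in C^r([0,1]\times\mathbb R^d)$ with*

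$$e^{\kappa_t\xi\cdot x}M\sim e^{\xi\cdot(\kappa_tx+u)},\qquad|\partial_{t,x}^\alpha u|\le C\langle x\rangle^{|\alpha|}\quad(|\alpha|\le r).$$

The proof occupies Appendices B–D and uses three layers of oscillation. The first replaces most of the randomness by shear waves. The second makes the Jacobian $A$ close to a nilpotent matrix with $A^K\ne0$. On this background, a wave with direction $y$ and frequency $\nu$ acts on the $K$ equations through

$$\nu\cdot y,\quad\nu\cdot Ay,\quad\dots,\quad\nu\cdot A^{K-1}y.$$

These numbers can be prescribed independently, so oscillatory errors can be corrected to high order. The third layer uses this to remove the remaining randomness by an iteration that converges in $C^r$.

### 3.2 Transfer between solvers

For an RK tableau, define

$$\Gamma=\frac14\sum_{i,j}(b_ia_{ij}+b_ja_{ji}-b_ib_j)(c_i-c_j)^2. \tag{4}$$

The matrix in the first factor is familiar from the symplecticity condition (Hairer et al., 2006). Let $\eta=f'f=(0,\partial_tw+(\nabla w)w)$ be the acceleration.

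**Proposition 3.** *Let $w$ be a regular gauge for which $E_2$ and $E_3$ are null. Then $P_1,P_2,P_3$ are null for every RK method. Moreover, for a constant $c$ depending on the method,*

$$P_4\varphi=\Gamma\,\varphi''(\eta,\eta)+c\,E_4\varphi+(\text{a null operator})\varphi. \tag{5}$$

The proof is in Appendix A.2.

## 4 THE OBSTRUCTION AT ORDER FOUR

The first term in (5) changes the second moment by a multiple of $\mathbb E|\eta|^2$. Oscillations cannot cancel this quantity.

**Theorem 4.** *Let $d\ge1$, suppose that $U$ in (2) is not constant, and let $w$ be any regular gauge.*

1. *If Euler has $\operatorname{err}(h)=o(h^2)$, no method with $\Gamma\ne0$ has $\operatorname{err}(h)=o(h^3)$.*
2. *If Euler has $\operatorname{err}(h)=o(h)$, no two-stage method of classical order two, such as Heun or explicit midpoint, has $\operatorname{err}(h)=o(h^3)$.*

The proof, in Appendix A.4, shows that a violation would force straight trajectories, and that these force Gaussian data. The example in Section 1 shows why Gaussian data must be excluded. Theorems 1 and 4 give the following.

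**Corollary 5.** *For every path (2) with $d\ge5$ and nonconstant $U$, the largest order that one regular gauge can give to all explicit RK methods is exactly three.*

For $d\ge6$, the gauge of Theorem 1 also makes $E_4$ null. For non-Gaussian data, a method then has order four with this gauge if and only if $\Gamma=0$.

Table 1: **Orders with the gauge of Theorem 1**, for $d\ge6$ and non-Gaussian data.

| Solver | Classical order | $\Gamma$ | Order in law |
|---|---|---|---|
| Euler | 1 | $0$ | at least $d-2$ |
| Explicit midpoint | 2 | $1/16$ | exactly 3 |
| Heun | 2 | $1/8$ | exactly 3 |
| Kutta's RK3 | 3 | $-1/24$ | exactly 3 |
| Classical RK4 | 4 | $0$ | at least 4 |

## 5 CONCLUSION AND LIMITATIONS

On the paths (2) with $d\ge5$, raising the order by a gauge requires neither symmetry of the data nor knowledge of the solver. For non-Gaussian data, the solver-independent gain stops at order three.

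The construction uses the exact path, and we make no claim about learned scores. The field is highly oscillatory, its Jacobian may grow linearly in $x$, and the constants in (3) are not estimated. Theorem 4 does not exclude extra cancellation at the final time alone, or a gauge designed only for Heun. We do not determine the optimal order for $d\le4$.

## REFERENCES

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

Anonymous. Same marginals, different errors: Gauge control for probability-flow ODEs. Under review, 2026.

J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence. *Bernoulli*, 24, 2018.

P. Chartier and A. Murua. Preserving first integrals and volume forms of additively split systems. *IMA J. Numer. Anal.*, 27, 2007.

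C. De Lellis and L. Székelyhidi. Dissipative continuous Euler flows. *Invent. Math.*, 193, 2013.

M. Gromov. *Partial Differential Relations*. Springer, 1986.

E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.

C. L. Hines. Gauge freedom as a numerical design variable in generative dynamics. arXiv:2612.26990, 2026.

C. Horvat and J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*, 2024.

D. Inauen and M. Lewicka. The Monge–Ampère system in dimension two is fully flexible in codimension two. arXiv:2504.03582, 2025.

A. Källén. Isometric embedding of a smooth compact manifold with a metric of low regularity. *Ark. Mat.*, 16, 1978.

T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

N. Kuiper. On $C^1$-isometric imbeddings. *Indag. Math.*, 17, 1955.

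Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60, 1954.

E. Obzherin and V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026a.

E. Obzherin and V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026b.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

P. Tsimpos and Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657, 2025.

P. Tsimpos, D. Sharp, and Y. Marzouk. One-step generative flows from unpaired data: Existence and obstructions. arXiv:2604.15439, 2026.

## A ORDER CONDITIONS

### A.1 Null operators and global error

**Lemma 6.** *Let $w$ be a regular gauge of class $r$ for (2), and fix an RK method.*

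*(a) If $r\ge k+2$ and $P_1,\dots,P_k$ are null, then (3) holds.*

*(b) If $k\le4$ and $\operatorname{err}(h)=o(h^{k-1})$, then $P_1,\dots,P_k$ are null.*

*Proof.* By linear growth, a step moves $x$ by at most $Ch\langle x\rangle$. For a test function $\varphi$ and small $h$, the function $\varphi\circ\Psi_h$ is thus supported in a fixed compact set, on which $\Psi_h$ is a diffeomorphism.

(a) Put $J_h=(p\circ\Psi_h)\det\Psi_h'/p$. A change of variables gives

$$\iint(\varphi\circ\Psi_h)(J_h-1)\,p=\iint(\varphi-\varphi\circ\Psi_h)\,p=O(h^{k+1}).$$

By induction on the degree, the Taylor coefficients of $J_h-1$ vanish through degree $k$. The derivatives of $w$ and $\log p$ grow polynomially. Hence there is $m$ such that, whenever $h\langle x\rangle^m$ is small,

$$|\Psi_h'-I|\le Ch\langle x\rangle^m,\qquad|J_h-1|\le Ch^{k+1}\langle x\rangle^m. \tag{6}$$

Now let $h=\max_ih_i$, $\Delta=\sum_ih_i^{k+1}$, and $R=h^{-1/(2m)}$. We may assume that $h$ is small, since the numerical second moments are uniformly bounded. All iterates then satisfy $C^{-1}\langle x_0\rangle\le\langle x_i\rangle\le C\langle x_0\rangle$.

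Let $T$ be the spatial map given by the first $n$ steps. By (6), each step is injective on the ball $B_{CR}$, so $T$ is injective on $B_R$. Each step is surjective by Brouwer's theorem, so $T(B_R)\supset B_{cR}$ for some $c>0$. Multiplying the factors $J_{h_i}$ shows that $T_\#(p_0\mathbf 1_{B_R})$ has density

$$p_{t_n}(y)\big(1+O(\Delta\langle y\rangle^m)\big)\qquad\text{on }T(B_R).$$

Let $\mu'$ be its normalization. Gaussian tails make the mass and second moment outside $B_{cR}$ smaller than any power of $h$. Therefore

$$\mathrm{KL}(\mu'\mid p_{t_n})\le\chi^2(\mu'\mid p_{t_n})\le C\Delta^2,\qquad(W_2+\mathrm{TV})(\mu',\widehat\mu_n)\le C\Delta.$$

A Gaussian convolution of a compactly supported law satisfies a logarithmic Sobolev inequality. The constant is uniform when the support radius is bounded and the variance lies in a compact subset of $(0,\infty)$ (Bardet et al., 2018). This implies $W_2^2(\cdot,p_t)\le C\,\mathrm{KL}(\cdot\mid p_t)$ (Otto & Villani, 2000). Together with Pinsker's inequality, it proves (3).

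(b) Let $g=\varphi\circ\Psi_h-\varphi$. Telescoping gives $\sum_n\int g(t_n,\cdot)\,d\widehat\mu_n=0$. Since $g$ has Lipschitz constant $O(h)$, replacing $\widehat\mu_n$ by $p_{t_n}$ changes this sum by $o(h^{k-1})$. Thus

$$\sum_{j=1}^kh^{j-1}\Big(h\sum_n\int p_{t_n}\,P_j\varphi(t_n,\cdot)\,dx\Big)=o(h^{k-1}).$$

Each bracket is a Riemann sum of a compactly supported $C^3$ function. By Poisson summation it equals $\iint p\,P_j\varphi+o(h^3)$. All these integrals therefore vanish. □

### A.2 Relations between elementary differentials

*Proof of Proposition 3.* Write $L_y\varphi=\varphi'y$, $\zeta=f'\eta$, and $\omega=f''(f,f)$. We identify an operator with its value at $\varphi$. If $P$ is null, so is $PQ$ for each operator $Q$ used below, because $Q\varphi$ is compactly supported and sufficiently differentiable. The product rule gives

$$\begin{aligned}L_fL_f&=E_2+L_\eta,&L_fE_2&=E_3+2\varphi''(f,\eta),\\L_\eta L_f&=\varphi''(f,\eta)+L_\zeta,&L_fL_\eta&=\varphi''(f,\eta)+L_\zeta+L_\omega.\end{aligned} \tag{7}$$

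These identities show in turn that $L_\eta$, $\varphi''(f,\eta)$, $L_\zeta$, and $L_\omega$ are null.

The RK expansion (Hairer et al., 2006, Chapter III) is $\Psi_h=\mathrm{id}+hf+h^2\psi_2+h^3\psi_3+h^4\psi_4+\cdots$. With summation over all indices,

$$\begin{aligned}\psi_2&=b_ic_i\,\eta,\qquad\psi_3=b_ia_{ij}c_j\,\zeta+\tfrac12b_ic_i^2\,\omega,\\\psi_4&=\tfrac16b_ic_i^3\,f'''(f,f,f)+b_ic_ia_{ij}c_j\,f''(f,\eta)+\tfrac12b_ia_{ij}c_j^2\,f'\omega+b_ia_{ij}a_{jl}c_l\,f'\zeta.\end{aligned}$$

So $P_1,P_2,P_3$ are combinations of null operators.

Let $S=\varphi''(\eta,\eta)$, and let $\equiv$ denote equality modulo null operators and multiples of $E_4$. Each product below is null, and each row uses the preceding rows.

| Product | Expansion | Consequence |
|---|---|---|
| $L_fE_3$ | $E_4+3\varphi'''(f,f,\eta)$ | $\varphi'''(f,f,\eta)\equiv0$ |
| $L_\eta E_2$ | $\varphi'''(f,f,\eta)+2\varphi''(f,\zeta)$ | $\varphi''(f,\zeta)\equiv0$ |
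| $L_f[\varphi''(f,\eta)]$ | $\varphi'''(f,f,\eta)+S+\varphi''(f,\zeta+\omega)$ | $\varphi''(f,\omega)\equiv-S$ |
| $L_\zeta L_f$ | $\varphi''(f,\zeta)+L_{f'\zeta}$ | $L_{f'\zeta}\equiv0$ |
| $L_\omega L_f$ | $\varphi''(f,\omega)+L_{f'\omega}$ | $L_{f'\omega}\equiv S$ |
| $L_\eta L_\eta$ | $S+L_{f''(f,\eta)}+L_{f'\zeta}$ | $L_{f''(f,\eta)}\equiv-S$ |
| $L_fL_\omega$ | $\varphi''(f,\omega)+L_{f'''(f,f,f)}+2L_{f''(f,\eta)}$ | $L_{f'''(f,f,f)}\equiv3S$ |

Substitute these into

$$P_4=\varphi'\psi_4+\varphi''(f,\psi_3)+\tfrac12\varphi''(\psi_2,\psi_2)+\tfrac12\varphi'''(f,f,\psi_2)+\tfrac1{24}E_4.$$

Using $c_i=\sum_ja_{ij}$ and $\sum_ib_i=1$, we obtain

$$P_4\equiv\tfrac12\Big[\sum_{i,j}b_ia_{ij}(c_i-c_j)^2-\sum_ib_ic_i^2+\Big(\sum_ib_ic_i\Big)^2\Big]S=\Gamma S.\qquad\square$$

### A.3 Existence

*Proof of Theorem 1, given Theorem 2.* We may assume $r\ge d$. Set $\sigma_t^2=\alpha_t^2+\beta_t^2$, which is positive for all real $t$, and $\kappa_t=\dot\sigma_t/\sigma_t$. Gaussian conditioning gives

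$$V=\kappa_tX_t+(\dot\alpha-\kappa_t\alpha_t)U+\tau_tZ'',\qquad\tau_t=|\alpha_t\dot\beta-\dot\alpha\beta_t|/\sigma_t>0,$$

where $Z''$ is standard Gaussian and independent of $(X_t,U)$.

Let $M=\mathbb E[e^{\xi\cdot(V-\kappa_tx)}\mid X_t=x]$. The conditional law of $U$ is its prior law tilted by $\exp((\alpha_tx\cdot U-\alpha_t^2|U|^2/2)/\sigma_t^2)$. Every derivative of the exponent is $O(\langle x\rangle)$, so $M$ and $\langle x\rangle^{-1}\nabla\log p$ are tame.

The values of $M$ are moment vectors of laws $\mu*\mathcal N(0,\tau^2I)$, with $\mu$ supported in a fixed ball and $\tau$ in a compact subset of $(0,\infty)$. These vectors form a compact subset of the closure of $\mathcal C$. None lies on a supporting hyperplane, because a nonzero nonnegative polynomial has positive integral against such a law. They are therefore interior points.

Theorem 2 gives $w=\kappa_tx+u$ with the stated bounds. For $j\le d-2$ it satisfies

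$$\int p_t\,\nabla^j\varphi(w,\dots,w)\,dx=\mathbb E\big[\nabla^j\varphi(t,X_t)(V,\dots,V)\big].$$

Expanding $E_k$ binomially in time and space derivatives, we get

$$\iint p\,E_k\varphi=\mathbb E\int_0^1\frac{d^k}{dt^k}\varphi(t,X_t)\,dt=0\qquad(1\le k\le d-2).$$

The case $k=1$ is (1). Proposition 3 and Lemma 6(a) finish the proof. □

### A.4 Optimality

*Proof of Theorem 4.* **Reduction of part 2 to part 1.** Suppose both error bounds in part 2 hold. By Lemma 6(b), $E_2$ and the operators $P_3,P_4$ of the two-stage method are null. By (7), so are $L_\eta$, $L_\omega=L_fL_\eta-L_\eta L_f$, and $E_3+2\varphi''(f,\eta)$. Hence

$$P_3=\tfrac{c_2}4L_\omega+\tfrac12\varphi''(f,\eta)+\tfrac16E_3$$

equals $-E_3/12$ modulo null operators, and $E_3$ is null. Also $\Gamma=((2c_2-1)^2+1)/16>0$. In both parts it therefore suffices to exclude that $E_2,E_3,P_4$ are null with $\Gamma\ne0$.

**Trajectories are straight.** By the growth assumptions, null identities extend to $\varphi=\psi(t)|x|^2$ with $\psi\in C_c^\infty(0,1)$. Let $m(t)=\mathbb E|X_t|^2$, a quadratic polynomial. Nullity of $E_1$ and $E_2$ gives $m'=2\int p_t\,x\cdot w$ and $m''=2\int p_t|w|^2$. Thus

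$$\iint p\,E_4\varphi=\int(\psi''''m+4\psi'''m'+6\psi''m'')\,dt=0.$$

Now (5) gives $\iint p\,\psi|\eta|^2=0$, so $\eta=0$. The flow is $x_0\mapsto x_0+tw_0(x_0)$, and

$$p_t(x_0+tw_0(x_0))\det(I+t\nabla w_0(x_0))=p_0(x_0). \tag{8}$$

**Straight trajectories force constant $U$.** Write the trajectory as $\alpha_ty+\beta_tx$, where $x,y$ depend on $x_0$. When $x_0\sim p_0$, it has the law of $X_t$ for $t\in[0,1]$. Both characteristic functions are entire in $t$ by the Gaussian tails, so the laws agree for all real $t$. Scaling and continuity extend the agreement to every pair of coefficients $(\alpha,\beta)$. In particular $x$ is standard Gaussian, and its values are dense.

Fix a trajectory and put $(\alpha_t,\beta_t)=\sigma_t(\sin\vartheta,\cos\vartheta)$. The determinant in (8) is a homogeneous polynomial of degree $d$ in $(\alpha_t,\beta_t)$. So (8) says that $g(\vartheta)Q(\vartheta)=1$ on an interval, where $Q$ is a real trigonometric polynomial and

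$$g(\vartheta)=\mathbb E\exp\big(-\tfrac12|x\cos\vartheta+(y-U)\sin\vartheta|^2\big).$$

Since $g$ is entire, $Q$ has no complex zeros. Hence $Q$ and $g$ are constant. The equality $g(\pi/2)=g(0)$ gives $|y|\le|x|+C$.

It follows that

$$\Lambda(\vartheta)=\log\mathbb E\exp\big(\sin\vartheta\;U\cdot(x\cos\vartheta+y\sin\vartheta)-\tfrac12|U|^2\sin^2\vartheta\big)$$

equals $\frac12|x\cos\vartheta+y\sin\vartheta|^2$ plus a constant. It is thus a trigonometric polynomial of degree at most two, and its definition bounds it by $C\langle x\rangle$. Therefore

$$\Lambda''(0)=\operatorname{Var}(x\cdot U)+2y\cdot\mathbb EU-\mathbb E|U|^2=O(\langle x\rangle).$$

So $\operatorname{Var}(x\cdot U)\le C\langle x\rangle$ on a dense set of $x$. This forces $\operatorname{Cov}U=0$, a contradiction. □

## B OSCILLATORY FIELDS

From now on we work under the assumptions of Theorem 2.

### B.1 Coordinates and equivalence

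Choose a smooth $\bar t:\mathbb R\to[-1,2]$ that equals $t$ on $[0,1]$ and has compactly supported derivative. Extend all data to $t\in\mathbb R$ by evaluating them at $\bar t$. For a scale $0<\ell\le1$, put

$$z=(z_0,z')=\frac{\langle x\rangle}{\ell}(t,x),\qquad G=I+\frac{xx^\top}{\langle x\rangle^2},\qquad D=G\,\partial_{z'}+\frac{\bar t\,x}{\langle x\rangle^2}\,\partial_{z_0}.$$

Then $I\preceq G\preceq2I$, and $D=\ell\langle x\rangle^{-1}\nabla_x$ for $0\le t\le1$.

The symbol $\partial$ denotes all first $z$-derivatives, and $\|\cdot\|_s$ is the maximum of the sup norms of the $z$-derivatives of order at most $s$. Polynomials in $\xi$ are measured by their coefficients. Let $\mathcal B$ be the class of functions with all these norms finite. It does not depend on $\ell$. Since

$$\partial_{z_0}=\ell\langle x\rangle^{-1}\partial_t,\qquad\partial_{z'}=\ell\langle x\rangle^{-1}G^{-1}\big(\nabla_x-t\langle x\rangle^{-2}x\,\partial_t\big),$$

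it contains the extended tame functions and $\partial(\kappa x)$. Below, background fields $w$ are smooth with $\partial w\in\mathcal B$, and $(Dw)_{ij}=D_jw_i$. Errors $E$ are $\mathcal P$-valued, lie in $\mathcal B$, and have zero constant term.

Let $\gamma=\ell\langle x\rangle^{-1}\nabla_x\log(p/\langle x\rangle)$. For any fixed function $F$ of $(t,x)$ with $\partial F\in\mathcal B$,

$$\|\partial F\|_s+\|\partial G\|_s+\|\gamma\|_s=O(\ell). \tag{9}$$

Multiplication by a constant element of $\mathcal P$ preserves $\sim$. For a skew-symmetric matrix $g$ of smooth $\mathcal P$-valued functions, set

$$\mathcal J_wg=\sum_{i,j}\xi_i(D_j+\gamma_j+\xi\cdot D_jw)\,g_{ij}.$$

For $0\le t\le1$ we have $p\,e^{\xi\cdot w}\mathcal J_wg=\sum_{i,j}\xi_i\,\partial_{x_j}(\ell\langle x\rangle^{-1}p\,e^{\xi\cdot w}g_{ij})$. Mixed derivatives commute, so

$$e^{\xi\cdot w}\mathcal J_wg\sim0. \tag{10}$$

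A pair $(w,F)$ is *realizable* if $e^{\xi\cdot w}F\sim e^{\xi\cdot(w+u)}$ for some $u$ with $\|u\|_r<\infty$. This property does not depend on $\ell$. It is also unchanged when $(w,F(\xi))$ is replaced by $(w/\mu,F(\xi/\mu))$. *Rescaling by* $\mu$ means making this replacement together with $\ell\mapsto\mu\ell$. It leaves $Dw$ and $\partial w$ unchanged as functions of $(t,x)$.

### B.2 One Fourier mode

For a real matrix $A$ and $\nu\in\mathbb R^d\setminus\{0\}$, define

$$\Xi_{A,\nu}(h)=i\sum_{k=1}^Kh^k(A^\top)^{k-1}\nu.$$

Evaluation on this curve is always modulo $h^{K+1}$.

**Lemma 7.** *There is a linear map $F\mapsto g$ from complexified $\mathcal P$ to skew matrices over it, depending smoothly on $(A,\nu)$, such that*

$$F(\Xi_{A,\nu})=0\quad\Longrightarrow\quad F=\xi^\top g\,(i\nu+A^\top\xi).$$

*Proof.* Let $L=i\nu+A^\top\xi$. The element $\nu\cdot L$ is invertible, because its constant term is nonzero. Set $H=(\nu\cdot\xi)/(\nu\cdot L)$ and $e=\xi-HL$. Then $H^{K+1}=0$ and

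$$e_j=\sum_l\frac{\nu_l(\xi_jL_l-\xi_lL_j)}{\nu\cdot L},\qquad\xi=\Xi_{A,\nu}(H)+(I-HA^\top)^{-1}e.$$

Taylor's formula writes $F(\xi)-F(\Xi_{A,\nu}(H))$ as a combination of the $e_j$, and hence of the $\xi_jL_l-\xi_lL_j$. The coefficients are linear in $F$ and smooth in $(A,\nu)$. They define $g$. □

Call $\nu$ *regular for* $A$ if $\nu,A^\top\nu,\dots,(A^\top)^{K-1}\nu$ are independent. In that case every $F$ with zero constant term admits a vector $y$ such that $F+\xi\cdot y$ vanishes on $\Xi_{A,\nu}$. The choice of least norm is linear in $F$ and smooth in $(A,\nu)$.

### B.3 Waves with a slowly varying direction

Choose $\psi\in C_c^\infty((-\frac34,\frac34)^d)$ with $\sum_{n\in\mathbb Z^d}\psi(y-n)^2=1$. For each of the $N=2^d$ parity classes $c$, let $\chi_c(y)=\sum_{n\in c}\psi(y-n)$. Then $\chi=(\chi_c)$ lies on the unit sphere.

Let $\pi$ be a parameter in a compact set $\Pi$, and let $q(\pi)$ be a smooth unit vector. A *profile* is a smooth function $F(\pi,\chi,\theta)$, with $\theta\in\mathbb T^N$, that is independent of $\theta_c$ when $\chi_c=0$. Its mean over $\theta$ is denoted by $\overline F$.

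Fix rationally independent numbers $\lambda_c$, a mesh $0<\tau\le1$, and a $\Pi$-valued function $\pi\in\mathcal B$. Define $F^\sharp(z)$ by substituting

$$\pi=\pi(z),\qquad\chi=\chi(G^{-1}q/\tau),\qquad\theta_c=\lambda_c\tau\,n_c\cdot z'.$$

Here $n_c$ is the point of class $c$ at $\ell^\infty$-distance less than one from $G^{-1}q/\tau$. It is locally constant near the support of $\chi_c$, and elsewhere $\theta_c$ is irrelevant. Hence $F^\sharp\in\mathcal B$.

On that support, $D\theta_c=\lambda_cq+O(\tau)$. If $\ell+\|\partial\pi\|_s\le\delta\le1$, the chain rule gives, in the norm $\|\cdot\|_s$,

$$DF^\sharp=(\lambda\cdot\partial_\theta F)^\sharp q^\top+O(\tau)+O_\tau(\delta),\qquad\partial_{z_0}F^\sharp=O_\tau(\delta). \tag{11}$$

It also gives $\|F^\sharp\|_s\le(C+O_\tau(\delta))\|F\|_{C^s}$, with $C$ independent of $\tau$.

**Lemma 8 (Averaging).** *Let $A(\pi)$ be a smooth matrix function. Let $F$ be a $\mathcal P$-valued profile whose value on $\Xi_{A(\pi),\nu}$ is independent of $\theta$ for every nonzero multiple $\nu$ of $q(\pi)$. Fix $s$ and $\epsilon>0$. For every sufficiently small $\tau$ there is $\delta>0$ such that*

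$$\ell+\|\partial\pi\|_s+\|Dw-A(\pi)\|_s\le\delta$$

*implies $e^{\xi\cdot w}\overline F^{\,\sharp}\sim e^{\xi\cdot w}(F^\sharp+E)$ for an error with $\|E\|_s\le\epsilon$.*

*Proof.* Expand $F-\overline F=\sum_{m\ne0}F_me^{im\cdot\theta}$. Each term is a profile that vanishes on the stated curves, and in particular has zero constant term. Truncate the series symmetrically so that the tail contributes at most $\epsilon/2$.

For each remaining $m$, apply Lemma 7 to $F_m$ with $\nu=(m\cdot\lambda)q\ne0$, obtaining $g_m$. By linearity, $g_me^{im\cdot\theta}$ is a profile. Equations (9) and (11) give

$$\mathcal J_w(g_me^{im\cdot\theta})^\sharp=(F_me^{im\cdot\theta})^\sharp+O(\tau)+O_\tau(\delta).$$

Sum over $m$, take real parts, and use (10). □

## C REMOVING A SMALL RANDOM VELOCITY EXACTLY

Write $\mathcal G_a=e^{a^2|\xi|^2/2}$, and fix

$$\rho=4r,\qquad n_*=2\rho K+3,\qquad s=n_*+2K.$$

**Proposition 9.** *Let $\mathcal A$ be a compact set of real matrices whose minimal polynomials have degree greater than $K$, and let $C_0>0$. There are $a,\delta>0$ such that, at any scale $\ell\le1$, the pair $(w,\mathcal G_a+E)$ is realizable whenever*

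$$\operatorname{dist}(Dw,\mathcal A)\le\delta\ \text{everywhere},\qquad\|\partial w\|_s\le C_0,\qquad\|E\|_s\le\delta.$$

The proof takes up this appendix. Fix $\delta_0>0$ such that the closed $2\delta_0$-neighborhood $\mathcal A'$ of $\mathcal A$ still satisfies the degree condition.

### C.1 Directions and waveform

We first construct finitely many constant vectors $n_j$ and smooth, compactly supported vector functions $y_j(A,G)$ with the following properties for $A\in\mathcal A'$ and $I\preceq G\preceq2I$:

1. On the support of $y_j$, the vector $Gn_j$ is regular for $A$, and $Gn_j\cdot A^ky_j=0$ for $0\le k<K$.
2. $\sum_jy_jy_j^\top=I$.
3. For $1\le k\le K$, the powers $(\xi\cdot y_j)^k$ span the homogeneous polynomials of degree $k$.

Fix $(A,G)$. By the degree condition, the vectors $y$ with $y,Ay,\dots,A^Ky$ independent are dense. For such a vector, choose $\nu$ with $\nu\cdot A^ky=0$ for $k<K$ and $\nu\cdot A^Ky=1$. The matrix $(\nu\cdot A^{k+l}y)_{0\le k<K,\,1\le l\le K}$ is antitriangular and invertible, so $\nu$ is regular.

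A suitable finite union of orthonormal bases satisfies property 3 and expresses $I$ as a positive combination of the matrices $yy^\top$. Since $K\ge2$, both facts survive small perturbations, with smoothly varying coefficients. Perturb these vectors into the dense set above and put $n=G^{-1}\nu$. For nearby $(A,G)$, project each $y$ onto the subspace required by property 1, and rescale it to obtain property 2. Finally, combine finitely many local families using cutoffs whose squares sum to one.

We also need a real trigonometric polynomial $\phi$ whose first $K$ moments on the circle are standard Gaussian. The Gaussian quantile function $\phi_*$ has these moments. The moment map on $L^K$ is $C^1$, and its derivative at $\phi_*$ is onto because $1,\phi_*,\dots,\phi_*^{K-1}$ are independent. Approximate $\phi_*$ by a trigonometric polynomial, and correct the moments in $K$ fixed trigonometric directions by the implicit function theorem.

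The functions $1,\phi,\dots,\phi^{K-1}$ are independent too. Their span thus contains functions $\phi_1,\dots,\phi_K$ with

$$\overline{\phi_ke^{h\phi}}=h^{k-1}e^{h^2/2}\pmod{h^K}.$$

Give each $y_j$ its own angle $\theta_j$, and set $u_0=a\sum_j\phi(\theta_j)y_j$. In $\mathcal P$,

$$\overline{e^{\xi\cdot u_0}}=\mathcal G_a,\qquad\overline{e^{\xi\cdot u_0}\,a\phi_k(\theta_j)\,\xi\cdot y_j}=(a\,\xi\cdot y_j)^k\,\mathcal G_a. \tag{12}$$

We will substitute $\theta_j=n_j\cdot z'$, so that the mode $e^{im\cdot\theta}$ has frequency $\nu_m=G\sum_jm_jn_j$. The $n_*$ rounds below use only modes in a finite set determined by $n_*$, $K$, the number of angles, and the degree of $\phi$. Replace $n_j$ by $\Lambda^jn_j$ with $\Lambda$ large. If $j$ is the last nonzero index of such a mode, the term $m_jn_j$ then dominates. By compactness, $\nu_m$ is regular on the support of $y_j$.

### C.2 One stage

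Suppose that $\operatorname{dist}(Dw,\mathcal A)\le\delta_0$, $\|\partial w\|_s\le C_0+1$, and

$$F=\mathcal G_{\varepsilon^\rho}+E,\qquad\|E\|_s\le\varepsilon^{\rho K+1}. \tag{13}$$

For small $\varepsilon$, we rescale by $\varepsilon^2$ and produce an equivalent pair satisfying (13) with $\varepsilon^2$ in place of $\varepsilon$. All constants are independent of $\varepsilon,\ell,w,E$.

**Mollification.** Convolve $w$ and $E$ in $z$ at scale $\varepsilon$, using a smooth compactly supported kernel whose moments of orders $1,\dots,s$ vanish. The results $\tilde w,\tilde E$ satisfy

$$\|w-\tilde w\|_j\le C\varepsilon^{s+1-j},\qquad\|E-\tilde E\|_j\le C\varepsilon^{s-j}\qquad(j\le s).$$

Now rescale by $\varepsilon^2$ and put $a=\varepsilon^{\rho-2}\le\varepsilon$. In the new units,

$$e^{\xi\cdot w}F=e^{\xi\cdot\tilde w}(\mathcal G_a+\tilde E+E_1),\qquad\|E_1\|_s\le C\varepsilon^{s-2K}=C\varepsilon^{n_*}.$$

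Say that a function is $\mathcal O(b)$ if its derivatives of each order $j\ge0$ are bounded by $C_jb\,\varepsilon^j$. For a trigonometric polynomial in $\theta$, this notation refers to the coefficients. The matrix $A=D\tilde w$ takes values in $\mathcal A'$. It is $\mathcal O(1)$, as are the coefficients of $D$, while $\gamma=\mathcal O(\varepsilon)$. The degree-$k$ part of $\tilde E$ is $\mathcal O(\varepsilon a^k)$.

Let $a'=\varepsilon^{2\rho}$ and $T=(\mathcal G_a+\tilde E)/\mathcal G_{a'}$. The degree-$k$ part of $T-\mathcal G_a$ is also $\mathcal O(\varepsilon a^k)$. For $g_m=\mathcal O(b)$, we have

$$\mathcal J_{\tilde w}(g_me^{im\cdot\theta})=\big[\xi^\top g_m(i\nu_m+A^\top\xi)+\mathcal O(\varepsilon b)\big]e^{im\cdot\theta}. \tag{14}$$

**Correctors.** For $n=1,\dots,n_*$, we construct real trigonometric polynomials $u=u_0+\mathcal O(\varepsilon a)$ and $g$, with $\overline g=0$, whose residual

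$$R=e^{\xi\cdot u}-T-\mathcal J_{\tilde w}g$$

satisfies

$$R-\overline R=\mathcal O(\varepsilon^na),\qquad\text{the degree-$k$ part of $\overline R$ is }\mathcal O(\varepsilon^na^k). \tag{15}$$

The constant term of $R$ in $\xi$ is always zero. We also maintain a support condition: the coefficient of a mode with $m_j\ne0$ vanishes unless $(A,G)$ lies in the support of $y_j$. Products, derivatives, and linear operations on single modes preserve it. Thus $\nu_m$ is regular wherever it is needed. Opposite modes are always treated by complex conjugation.

For $n=1$, take $u=u_0$. By property 1, each mode of $\xi\cdot u_0$ vanishes on its curve $\Xi_{A,\nu_m}$. Lemma 7 and (14) give $g$ with $\xi\cdot u_0-\mathcal J_{\tilde w}g=\mathcal O(\varepsilon a)$. The nonlinear terms of $e^{\xi\cdot u_0}$ are $\mathcal O(a^2)$, and $\overline R=\mathcal G_a-T$. This proves (15).

To pass from $n$ to $n+1$, we make two corrections.

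*First, correct the oscillatory part.* For each $m\ne0$, regularity and Lemma 7 give $u'_m,g'_m=\mathcal O(\varepsilon^na)$ with

$$R_m+\xi\cdot u'_m=\xi^\top g'_m(i\nu_m+A^\top\xi).$$

Add these modes to $u$ and $g$. The expression $e^{\xi\cdot(u+u')}-e^{\xi\cdot u}-\xi\cdot u'$ contains only degrees $k\ge2$, of size $\mathcal O(\varepsilon^na^k)$. By (14) and $a\le\varepsilon$, the oscillatory residual becomes $\mathcal O(\varepsilon^{n+1}a)$. The mean residual keeps its bound in (15).

*Second, correct the mean.* Property 3 and (12) give coefficients $c_{jk}=\mathcal O(\varepsilon^n)$ such that

$$u''=a\sum_{j,k}c_{jk}\phi_k(\theta_j)y_j\qquad\text{satisfies}\qquad\overline{e^{\xi\cdot u_0}\,\xi\cdot u''}=-\overline R.$$

Add $u''$ to $u$. By property 1, the nonzero modes of $\xi\cdot u''$ can be absorbed into $g$, as for $n=1$. The oscillatory residual remains $\mathcal O(\varepsilon^{n+1}a)$. The new mean residual is the mean of

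$$e^{\xi\cdot(u+u'')}-e^{\xi\cdot u}-e^{\xi\cdot u_0}\,\xi\cdot u''.$$

Its degree-$k$ part is $\mathcal O(\varepsilon^{n+1}a^k)$, because $u-u_0=\mathcal O(\varepsilon a)$ and $u''=\mathcal O(\varepsilon^na)$. This completes the induction.

**The new pair.** Take $n=n_*$ and substitute $\theta_j=n_j\cdot z'$. By (10), $e^{\xi\cdot\tilde w}T\sim e^{\xi\cdot\tilde w}(e^{\xi\cdot u}-R)$. Multiply by the constant polynomial $\mathcal G_{a'}$ and set $w^+=\tilde w+u$. Then

$$e^{\xi\cdot w}F\sim e^{\xi\cdot w^+}(\mathcal G_{a'}+E^+),\qquad E^+=e^{-\xi\cdot u}(E_1-\mathcal G_{a'}R).$$

For small $\varepsilon$, we have $\|E^+\|_s\le C\varepsilon^{n_*}\le(\varepsilon^2)^{\rho K+1}$. This is (13) for $\varepsilon^2$. In the new units we also have

$$\|w^+-w\|_s\le C\varepsilon^{\rho-2},\qquad\|\partial w^+\|_s\le\|\partial w\|_0+C\varepsilon. \tag{16}$$

### C.3 Convergence

Choose $\varepsilon_0$ small. In Proposition 9, take $a=\varepsilon_0^\rho$ and $\delta=\min(\delta_0/2,\varepsilon_0^{\rho K+1})$. Apply the stage successively with $\varepsilon_n=\varepsilon_0^{2^n}$. By (16), the total change in $\partial w$ and $Dw$ is $O(\varepsilon_0)$, so the hypotheses of the stage persist.

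After stage $n$, the accumulated rescaling factor is $\mu_n=\prod_{j\le n}\varepsilon_j^2\ge\varepsilon_n^4$. In the original units, the increment of $w$ therefore has $C^r$ norm at most

$$C\mu_n^{1-r}\varepsilon_n^{\rho-2}\le C\varepsilon_n^2.$$

These bounds are summable. In the same units, the factors $\mathcal G_{a'}+E^+$ converge uniformly to one. The relation $\sim$ passes to locally uniform limits, which proves Proposition 9. □

## D PROOF OF THE REALIZATION THEOREM

### D.1 Creating a nondegenerate Jacobian

**Proposition 10.** *There are $\delta>0$ and a smooth $\mathcal P$-valued function $B(G)$, with constant term one, such that $(w,B(G)+E)$ is realizable whenever $\ell+\|\partial w\|_s+\|E\|_s\le\delta$.*

*Proof.* For a frame $Q=(q_0,\dots,q_{d-1})\in SO(d)$ and $b\in[\frac12,\frac32]^j$, put

$$A_j(Q,b)=\sum_{l=1}^jb_l\,q_lq_{l-1}^\top.$$

We prove the following claim by downward induction on $j=K,\dots,0$.

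*Claim.* There are $\delta_j>0$ and a smooth $B_j(Q,G)$, with constant term one, such that $B_j/\mathcal G_a$ is a polynomial in $q_{j+1}\cdot\xi,\dots,q_{d-1}\cdot\xi$. Moreover, $(w,B_j(Q,G)+E)$ is realizable whenever $Q,b\in\mathcal B$ and

$$\ell+\|\partial(Q,b)\|_s+\|\partial_{z_0}w\|_s+\|Dw-A_j(Q,b)\|_s+\|E\|_s\le\delta_j. \tag{17}$$

The proposition is the case $j=0$, $Q=I$.

For $j=K$, the matrices $A_K$ form a compact set of nilpotent matrices with $A_K^K\ne0$. Condition (17) with $\delta_K\le1$ bounds $\|\partial w\|_s$ by a fixed constant. Proposition 9 supplies $a$ and proves the claim with $B_K=\mathcal G_a$.

For the induction step we need a complex profile $\Phi(\chi,\theta)$ such that

$$\tfrac12\le|\Phi'|\le\tfrac32,\qquad\Phi':=\lambda\cdot\partial_\theta\Phi.$$

We use Kuiper's corrugation. Let $\vartheta$ be a smooth function with $\vartheta(0)=0$ that equals the first zero of the Bessel function $J_0$ outside $(-N^{-1/2},N^{-1/2})$. The unimodular profile $\exp(i\sum_c\vartheta(\chi_c)\cos\theta_c)$ has mean $\prod_cJ_0(\vartheta(\chi_c))=0$. Truncate its Fourier series with uniform error at most $\frac12$, and divide mode $m$ by $i\,m\cdot\lambda$. This defines $\Phi$.

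Assume the claim for $j+1\le K$, so that $j+2\le d-1$. Use Appendix B.3 with $\pi=(Q,b,G)$, direction $q_j$, and frequencies $\lambda/L$, where $L$ is large. Define the profile

$$u=L\,(\operatorname{Re}\Phi\;q_{j+1}+\operatorname{Im}\Phi\;q_{j+2}).$$

Let $Q'$ be $Q$ with the pair $(q_{j+1},q_{j+2})$ rotated through the angle $\arg\Phi'$, and let $b'=(b,|\Phi'|)$. Under (17), the chain rule and (11) give

$$\begin{aligned}\|\partial(Q',b')^\sharp\|_s&\le C/L+O_{L,\tau}(\delta_j),\\\|\partial_{z_0}(w+u^\sharp)\|_s+\|D(w+u^\sharp)-A_{j+1}(Q',b')^\sharp\|_s&\le O_L(\tau)+O_{L,\tau}(\delta_j).\end{aligned}$$

Consider the profile $F=e^{\xi\cdot u}B_{j+1}(Q',G)$. The quotient $F/\mathcal G_a$ involves only $q_{j+1}\cdot\xi,\dots,q_{d-1}\cdot\xi$. For $\nu$ parallel to $q_j$, the curve $\Xi_{A_j,\nu}$ lies in the complex span of $q_0,\dots,q_j$. On this curve $F=\mathcal G_a$, which is independent of $\theta$. Lemma 8 therefore applies.

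Define $B_j(Q,G)$ as $\overline F$ evaluated at $\chi=\chi(G^{-1}q_j/\tau)$. It has the required form, and

$$e^{\xi\cdot w}(B_j+E)\sim e^{\xi\cdot(w+u^\sharp)}\Big(B_{j+1}(Q'^\sharp,G)+e^{-\xi\cdot u^\sharp}(E+E')\Big),\qquad\|E'\|_s\le\epsilon.$$

Here $\|e^{-\xi\cdot u^\sharp}\|_s\le C_L+O_{L,\tau}(\delta_j)$. Choose $L$ large, and then choose $\epsilon$, $\tau$, and $\delta_j$ small, in that order. The pair on the right satisfies (17) for $j+1$, which proves the claim. □

### D.2 Prescribing the moments

*Proof of Theorem 2.* Let $B^\mu(\xi)=B(G)(\mu\xi)$. As $\mu\to0$, this tends uniformly to one. Fix $\mu$ so small that $M/B^\mu$ takes values in a compact subset of the interior of $\mathcal C$.

That compact set lies in the interior of the convex hull of finitely many points $e^{\xi\cdot v_1},\dots,e^{\xi\cdot v_n}$. After a small perturbation and reordering, the first coordinates of the $v_j$ are strictly increasing. Maximum-entropy barycentric coordinates are smooth and positive in the interior of a polytope. Hence

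$$M=B^\mu\sum_{j=1}^n\omega_j\,e^{\xi\cdot v_j},\qquad\omega_j\in\mathcal B,\quad\inf\omega_j>0,\quad\sum_j\omega_j=1.$$

We merge these atoms one at a time. Put $\Omega_j=\omega_1+\dots+\omega_j$. We claim that for every $\epsilon>0$ there are $u_j\in\mathcal B$, with values in $\operatorname{conv}(v_1,\dots,v_j)$, such that

$$e^{\kappa\xi\cdot x}M\sim e^{\kappa\xi\cdot x}\Big(B^\mu\Big[\Omega_je^{\xi\cdot u_j}+\sum_{l>j}\omega_le^{\xi\cdot v_l}\Big]+E_j\Big),\qquad\|E_j\|_0\le2j\epsilon. \tag{18}$$

For $j=1$, take $u_1=v_1$.

Given $u_j$, the vector $e=v_{j+1}-u_j$ has first coordinate bounded below by a positive number. Normalizing $(-e_2,e_1,0,\dots,0)$ gives a unit vector $q\perp e$ that depends smoothly on $u_j$. Let $\pi=(u_j,\Omega_j,\omega_{j+1},G)$, and define the profile

$$S=\Big[1+\exp\Big(-L\Big(\sum_c\chi_c\cos\theta_c-\vartheta\Big)\Big)\Big]^{-1}.$$

The threshold $\vartheta(\pi,\chi)$ is determined by $\overline S=\omega_{j+1}/\Omega_{j+1}$, and it is smooth by the implicit function theorem.

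Some $|\chi_c|$ is at least $N^{-1/2}$. The sum $\sum_c\chi_c\cos\theta_c$ therefore has uniformly small probability of lying in any short interval, and $\overline{S(1-S)}\to0$ uniformly as $L\to\infty$. For large $L$, the mean of

$$F=B^\mu\,\Omega_{j+1}\,e^{\xi\cdot(u_j+Se)}$$

is thus within $\epsilon$ of $B^\mu(\Omega_je^{\xi\cdot u_j}+\omega_{j+1}e^{\xi\cdot v_{j+1}})$.

Since $q\perp e$, this profile satisfies the hypothesis of Lemma 8 with $A=0$. Apply that lemma with $w=\kappa x$. Its smallness condition holds for small $\ell$ by (9). This proves (18) for $j+1$, with $u_{j+1}=u_j+S^\sharp e$. We may use a different $\ell$ at each step, because (18) does not depend on it.

Finally, set $w=\kappa x+u_n$. Then

$$e^{\kappa\xi\cdot x}M\sim e^{\xi\cdot w}(B^\mu+E),\qquad E=e^{-\xi\cdot u_n}E_n.$$

Since $|u_n|\le\max_j|v_j|$, we have $\|E\|_0\le C\epsilon$ with $C$ independent of $\epsilon$. Choose $\epsilon$ so that $\|E(\xi/\mu)\|_0\le\delta/2$, with $\delta$ from Proposition 10. With $w$ and $E$ now fixed, (9) shows that the pair $(w/\mu,\,B(G)+E(\xi/\mu))$ satisfies that proposition for small $\ell$.

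Hence $(w,B^\mu+E)$ is realizable, and $e^{\kappa\xi\cdot x}M\sim e^{\xi\cdot(\kappa x+u)}$ with $\|u\|_r<\infty$. On $0\le t\le1$, all derivatives of positive order of $z$ with respect to $(t,x)$ are $O(\langle x\rangle)$. The chain rule gives $|\partial_{t,x}^\alpha u|\le C\langle x\rangle^{|\alpha|}$ for $|\alpha|\le r$. □
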